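# LEARNING THRESHOLD CONCEPTS WITH HIDDEN FEATURES. A POLYNOMIAL ALGORITHM AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear threshold concept becomes probabilistic when some of its features cannot be observed. It is proved that, if the hidden features are independent of the visible ones, the resulting probability function is learnable in polynomial time under every distribution of Boolean or integer feature vectors. No margin, smoothness, or bound on the weights or on the number of hidden features is needed. The result extends to every fixed number $K$ of outcomes. Two limits are proved for statistical query algorithms: the degree of the polynomial must grow with $K$, and probabilistic decision lists are not polynomially learnable. Two examples of application close the paper.

## 1. Introduction

Alvarez, Benczúr, Castillo and Sarabia [2] explain the uncertainty of a concept by unobservable features, and ask which classes can then be learnt in feasible time. Their algorithm estimates the unknown probabilities one at a time, so it can handle only polynomially many of them. For hidden features independent of the visible ones, Kearns and Schapire [14] learn conjunctions, and Kearns, Schapire and Sellie [15] learn disjunctions of a fixed number of conjunctions.

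For a linear threshold concept the same problem leads to probabilities $F(w\cdot x)$, with $w$ and the nondecreasing function $F$ both unknown. The distribution-free algorithms of Kalai [11], Kalai and Sastry [12] and Kakade et al. [10] are polynomial in the norm of $w$ and the Lipschitz constant of $F$. The product of these two can be exponential even for a deterministic Boolean concept. The extension to several outcomes in [1] also needs regularity assumptions. Blum, Frieze, Kannan and Vempala [4] need no margin, but assume a constant noise rate. The algorithm of [6] allows a varying rate, but does not recover the probabilities.

In this paper we remove the margin and smoothness assumptions, for any fixed number of outcomes (Theorems 1 and 2). To our knowledge this is new already for two outcomes. The main new step is a covariance inequality, which we combine with outlier removal [4, 9] and with boosting by branching programs [11, 16].

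We then prove two lower bounds in the statistical query model [13]. Theorem 3 gives, in that model, a negative answer to the question left open in [14] of learning decision lists with unrestricted probabilities. Theorem 4 shows that in that model the exponent in Theorem 1 must depend on the number of outcomes.

## 2. Threshold concepts with hidden features

An object has $t$ visible features, which are integers of absolute value at most $2^b$, $b\ge1$. Boolean features are a special case. We append a coordinate equal to 1, so that constants count as linear functions. Put $d=t+1$, and let $\Omega\subset\mathbb Z^d$ be the set of all these vectors.

**Definition 1.** A *hidden threshold concept with $K\ge2$ outcomes* is given by $w_1,\dots,w_K\in\mathbb R^d$ and a random vector $\xi\in\mathbb R^K$, independent of $x$. The outcome $h$ of an object is the index $j$ which maximizes

$$U_j(x)=w_j\cdot x+\xi_j, \tag{1}$$

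ties going to the smallest index. Its probability function is $p=(p_1,\dots,p_K)$, where $p_j(x)=\Pr[h=j\mid x]$.

The law of $\xi$ is arbitrary. For $K=2$ the functions $p_1$ are exactly the functions $F(w\cdot x)$ on $\Omega$ with $F:\mathbb R\to[0,1]$ nondecreasing. In particular, the definition covers every Boolean concept $\{(x,y):w\cdot x+v\cdot y\ge0\}$ whose hidden part $y$ is independent of $x$. Some restriction on the dependence is necessary: otherwise the concept "$y_1=1$" produces every function $p_1$.

The learner sees independent examples $(x,h)$, where $x$ has an unknown distribution $m$. It outputs a program for a function $q$ from $\Omega$ to the probability simplex. We use the quadratic loss

$$L(q)=\sum_x m(x)\,\|p(x)-q(x)\|^2, \tag{2}$$

with the Euclidean norm. The bounded square loss $m\{\|p-q\|>\delta\}$ of [2] is at most $L(q)/\delta^2$.

**Definition 2** (Kearns [13]). A *statistical query* of tolerance $\tau$ is a function $\varphi(x,h)\in[-1,1]$. Its answer may be any number within $\tau$ of $E\varphi(x,h)$. An algorithm has *cost at most $T$* if it accesses the examples only through at most $T$ queries, each of tolerance at least $1/T$.

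By Hoeffding's inequality, $O(T^3\log(T/\alpha))$ examples suffice to answer all these queries with probability $1-\alpha$. A conditional expectation on a set of mass $a$ is obtained within $\tau$ from two queries of tolerance $a\tau/4$.

## 3. Learning algorithm

Changing the distribution of $x$ does not change $p$. We shall show that, under any distribution for which $p$ is not nearly constant, a function correlated with $p$ can be found. We then apply this repeatedly to the level sets of the current estimate.

### 3.1. A covariance inequality

Let $\mu$ be a distribution on a set $R\subset\Omega$. Write
$$\operatorname{osc}f=\max_Rf-\min_Rf,\qquad \operatorname{Var}_\mu p=E_\mu\|p-E_\mu p\|^2 .$$

**Lemma 1.** *Let $p$ be a hidden threshold concept, $\beta\ge1$ and $\gamma\ge0$. Suppose that, for every linear function $f$ and every $j$,*

$$\operatorname{osc}f\le\beta E_\mu|f|,\qquad |\operatorname{Cov}_\mu(p_j,f)|\le\gamma\operatorname{osc}f. \tag{3}$$

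*Then $\operatorname{Var}_\mu p\le(3\beta K^4)^{K-1}\gamma$.*

The proof starts from the monotonicity of choice probabilities, which is familiar in econometrics (see [20]). The difficulty is that the differences $U_i-U_j$ may vary on very different scales.

**Proof.** Draw $x,x'$ independently from $\mu$, and let $J,J'$ be their outcomes for the *same* $\xi$. By Jensen's inequality,

$$\operatorname{Var}_\mu p=\tfrac12E\|p(x)-p(x')\|^2\le\Pr[J\ne J']. \tag{4}$$

The numbers $\Delta_{ij}=\operatorname{osc}(U_i-U_j)$ do not depend on $\xi$ and form a pseudometric. For $r\ge0$ consider the connected components of the graph $\{\Delta_{ij}\le r\}$. Put $r_0=0$, and let $r_1<\dots<r_n$, $n\le K-1$, be the positive values at which components merge. Call the components at $r_l$ the *clusters of level $l$*.

Let $s_l$ be the probability that $J$ and $J'$ lie in different clusters of level $l$. Then $s_n=0$. If $\Delta_{ij}=0$ and $i\ne j$, then for a given $\xi$ at most one of $i,j$ occurs as an outcome on $R$. Hence $s_0=\Pr[J\ne J']$.

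Fix $l\ge1$ and put $r=r_l$. Let $S$ be the event that $J,J'$ lie in the same cluster of level $l$, and put

$$G=E\big[(U_J(x)-U_{J'}(x))\,1_S\big].$$

The integrand is nonnegative.

*Upper estimate of $G$.* Choose a representative in each cluster of level $l$, and let $c(j)$ be that of $j$. Put $f_j(x)=(w_j-w_{c(j)})\cdot x$, so that $\operatorname{osc}f_j\le Kr$. We have

$$2\sum_j\operatorname{Cov}_\mu(p_j,f_j)=E\big[(f_J-f_{J'})(x)-(f_J-f_{J'})(x')\big].$$

The expression in brackets has absolute value at most $2Kr$. On $S$ it equals $(U_J-U_{J'})(x)+(U_{J'}-U_J)(x')$, so its integral over $S$ is $2G$. From (3) we obtain

$$G\le K^2r\gamma+Krs_l\le K^2r(\gamma+s_l). \tag{5}$$

*Lower estimate of $G$.* Condition on $\xi$. Write $G(\xi)$ and $s_l(\xi)$ for the conditional quantities, $a_i=\Pr[J=i\mid\xi]$, and $a(C)=\sum_{i\in C}a_i$.

Let $i,j$ lie in the same cluster $C$ of level $l$, but in different clusters of level $l-1$. Then $\Delta_{ij}\ge r$. We claim that

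$$a_ia_j\le2\beta\big(G(\xi)/r+s_l(\xi)\big). \tag{6}$$

We may assume $a_ia_j>0$.

Case (a): $1-a(C)>1/(2\beta)$. Then
$$a_ia_j\le a(C)\le2\beta\,a(C)(1-a(C))\le2\beta s_l(\xi).$$

Case (b): $1-a(C)\le1/(2\beta)$. The function $U_i-U_j$ takes a nonnegative and a nonpositive value on $R$, so $|U_i-U_j|\le\Delta_{ij}$ there. By (3),

$$E\big[|U_i-U_j|(x)\,1_{J\in C}\mid\xi\big]\ge\frac{\Delta_{ij}}\beta-\Delta_{ij}(1-a(C))\ge\frac r{2\beta}.$$

At $x$ we also have $|U_i-U_j|\le(U_J-U_i)+(U_J-U_j)$. Keeping in $G(\xi)$ only the terms with $J'\in\{i,j\}$ gives $G(\xi)\ge\min(a_i,a_j)\,r/(2\beta)$. This proves (6).

Sum (6) over the at most $K^2$ such ordered pairs and average over $\xi$. With (5) this gives

$$s_{l-1}-s_l\le2\beta K^2(K^2+1)(\gamma+s_l).$$

Hence $\gamma+s_{l-1}\le3\beta K^4(\gamma+s_l)$. Iterating from $s_n=0$ and using (4) completes the proof. ∎

### 3.2. Removal of outlying vectors

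The first condition in (3) can be enforced by discarding a small mass. The next lemma is a form of the outlier removal lemma of [4, 9]. We prove the version we need, which uses only statistical queries.

For rational $0<\theta\le1/2$ put

$$B=d2^b,\qquad \eta=\frac1{5d(dB)^d},\qquad N=\lceil9d\ln(B/\eta)\rceil,\qquad \lambda=\frac{\theta}{9dN}.$$

Thus $1/\lambda$ is polynomial in $t,b,1/\theta$.

**Lemma 2.** *Let $\mu$ be any distribution on $\Omega$. In polynomial time, with queries of tolerance $\lambda/(2d)$, one can find a rational matrix $A$ and a set $R\subset\Omega$, cut out by at most $N$ slabs, with the following properties.*

*(i) $\mu(R)\ge1-\theta$, and $\|Ax\|\le1$ on $R$.*

*(ii) Every linear $f$ with $\max_R|f|=1$ satisfies $E_\mu[1_Rf^2]\ge\lambda/2$. Moreover, $f(x)=a\cdot Ax$ on $R$ for some $a$ with $\|a\|^2\le2/\lambda$.*

**Proof.** Start with $R=\Omega$ and $A=I/B$. We maintain

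$$\|Ax\|\le1\ \text{ on }R,\qquad \eta\|A\|\le1, \tag{7}$$

where $\|A\|$ is the operator norm. At each step estimate

$$M=E_\mu[1_R\,(Ax)(Ax)^T]+9d\lambda\eta^2AA^T$$

by a symmetric matrix $\tilde M$ with $\|\tilde M-M\|\le\lambda$, whose entries are multiples of $\lambda/(4d)$. If $\tilde M\succeq2\lambda I$, stop.

Otherwise symmetric Gaussian elimination gives a rational direction whose unit vector $u$ satisfies $u^T\tilde Mu<2\lambda$. Hence $u^TMu\le3\lambda$. Delete from $R$ the points with $(u\cdot Ax)^2>1/(3d)$. By Markov's inequality they have mass at most $9d\lambda$. Then replace $A$ by

$$\Big(1-\frac1{2d}\Big)(I+uu^T)A .$$

If $\|y\|\le1$ and $(u\cdot y)^2\le1/(3d)$, then $\|(I+uu^T)y\|^2\le1+1/d$. Also $(1-\frac1{2d})^2(1+\frac1d)\le1$. This applies to $y=Ax$ for the surviving points. It also applies to $y=\eta Ae$ for every unit vector $e$, because $9d\lambda\eta^2\|A^Tu\|^2\le3\lambda$. So (7) is preserved.

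Each step multiplies $\det A$ by $2(1-\frac1{2d})^d\ge9/8$, while (7) gives $\det A\le\eta^{-d}$. There are therefore at most $N$ steps, and (i) follows. The matrices $uu^T$ are rational and of polynomial length, and so is $A$.

At the end $M\succeq\lambda I$. Write $f(x)=v\cdot x$ on $R$, with $v$ in the span of $R$, and choose a basis of this span from $R$. Its Gram determinant is at least 1, and the singular values of the basis matrix are at most $\sqrt dB$. Since $|f|\le1$ on the basis, $\|v\|\le(dB)^d$.

For $a=(A^T)^{-1}v$ we get

$$\lambda\|a\|^2\le a^TMa=E_\mu[1_Rf^2]+9d\lambda\eta^2\|v\|^2\le E_\mu[1_Rf^2]+\lambda/2 .$$

As $\|a\|\ge1$ by (7), and $E_\mu[1_Rf^2]\le1$, both assertions of (ii) follow. ∎

Let $\mu_R=\mu(\cdot\mid R)$, $\phi_i(x)=(Ax)_i$ and

$$\kappa=\max_{i,j}|\operatorname{Cov}_{\mu_R}(p_j,\phi_i)|.$$

By (ii), $\mu_R$ satisfies (3) with $\beta=4/\lambda$ and $\gamma=\kappa\sqrt{d/\lambda}$. For the second inequality in (3), first subtract a constant from $f$ so that $\max_R|f|=\frac12\operatorname{osc}f$. Lemma 1 now gives

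$$\operatorname{Var}_{\mu_R}p\le\Lambda\kappa,\qquad \Lambda=d\,(12K^4/\lambda)^K. \tag{8}$$

Neither the weights nor the law of $\xi$ appear in $\Lambda$.

### 3.3. Splitting and merging

We follow the split-and-merge scheme of [11, 16]. Assume that $1/\varepsilon$ is an integer, and put

$$\theta=\varepsilon/8,\qquad \rho=\frac\varepsilon{20\Lambda},\qquad n=\lceil4K/\rho\rceil,\qquad Q=(n+1)^K .$$

The estimate $q$ takes its values in the grid of probability vectors whose coordinates are multiples of $1/n$. So it has at most $Q$ level sets. Start with a constant $q$, and repeat the following round $\lceil\rho^{-2}\rceil$ times.

(i) By estimating masses, select all level sets $C$ of mass at least $\varepsilon/(8Q)$, and none of less than half that mass. Apply Lemma 2 to each $m(\cdot\mid C)$, and split $C$ into $R_C=R\cap C$ and its remainder. Together with the unselected level sets, this gives a partition $\mathcal P_1$.

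(ii) On each $R_C$ estimate all the covariances in (8) within $\rho$, and take the $\phi_i$ with the largest estimate in absolute value. Round it towards zero to a multiple of $\rho$, and split $R_C$ according to the rounded value $\hat\phi_i$. This gives a partition $\mathcal P_2$ with at most $Q'=3Q/\rho$ cells.

(iii) On every cell of $\mathcal P_2$ of mass at least $\rho^2/(2Q')$, estimate the mean of $p$ and choose a grid point within $\rho$ of that mean. On lighter cells any grid point is allowed. These values define the new estimate $q'$. Cells receiving the same value are thereby merged.

For a partition $\mathcal P$ put $\mathcal E(\mathcal P)=E\|p-E[p\mid\mathcal P]\|^2$. Since $q$ is constant on the cells of $\mathcal P_1$,

$$\mathcal E(\mathcal P_2)\le\mathcal E(\mathcal P_1)\le L(q),\qquad L(q')\le\mathcal E(\mathcal P_2)+2\rho^2. \tag{9}$$

In the last inequality the heavy cells contribute at most $\rho^2$. So do the light ones, whose total mass is at most $\rho^2/2$.

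Let $g_C$ be the variance of $E[p\mid\hat\phi_i]$ within $R_C$. By the Cauchy–Schwarz inequality,
$$\sqrt{g_C}\ge\max_j|\operatorname{Cov}(p_j,\hat\phi_i)|\ge\kappa-3\rho .$$
So by (8) the variance of $p$ within $R_C$ is at most $\Lambda(\sqrt{g_C}+3\rho)$.

The sets $R_C$ miss a mass of at most $\varepsilon/4$, and a variance of $p$ never exceeds 1. Also $\sum_Cm(R_C)g_C=\mathcal E(\mathcal P_1)-\mathcal E(\mathcal P_2)$. Summing over $C$ and using Cauchy–Schwarz again,

$$\mathcal E(\mathcal P_1)\le\frac\varepsilon4+\Lambda\Big(\sqrt{\mathcal E(\mathcal P_1)-\mathcal E(\mathcal P_2)}+3\rho\Big).$$

Thus $\mathcal E(\mathcal P_1)\ge\varepsilon/2$ implies $\mathcal E(\mathcal P_1)-\mathcal E(\mathcal P_2)\ge4\rho^2$. With (9) we obtain

$$L(q')\le\max\{L(q)-2\rho^2,\ \varepsilon\}. \tag{10}$$

Initially $L(q)\le2$, so at the end $L(q)\le\varepsilon$.

The estimate is stored as a program with one layer per round, which computes $q'(x)$ from $q(x)$ and $x$. We have $1/\rho=(tbK/\varepsilon)^{O(K)}$ and $Q=(tbK/\varepsilon)^{O(K^2)}$. The size of the program, the number of queries and their inverse tolerances are all polynomial in $Q$. We have proved the following result.

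**Theorem 1.** *There is an algorithm which, for every hidden threshold concept with $K$ outcomes and every distribution $m$ on $\Omega$, outputs $q$ with $L(q)\le\varepsilon$, with probability at least $1-\alpha$. Its time and number of examples are*

$$(tbK/\varepsilon)^{O(K^2)}\log(2/\alpha).$$

*It can be run with statistical queries at cost $(tbK/\varepsilon)^{O(K^2)}$.*

### 3.4. Estimates belonging to the class

The definition of learnability in [2] also requires the estimate to be a member of the class. We achieve this for $K=2$. Here we write $p=F(w\cdot x)$ and $q$ for the probability of the first outcome and its estimate.

Let $\delta_1=1/\lceil4/\delta\rceil$. Run Theorem 1 with accuracy $\alpha\delta_1^2/(3n)$ and failure probability $\alpha/3$, where $n$ is chosen below. Draw new points $x_1,\dots,x_n$. By Markov's inequality, with probability at least $1-2\alpha/3$ we have $|q(x_i)-p(x_i)|\le\delta_1$ for all $i$. In that event the linear system

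$$v\cdot(x_i-x_j)\ge1\quad\text{whenever }q(x_i)>q(x_j)+2\delta_1 \tag{11}$$

is satisfied by a multiple of $w$. Find a solution $v$ by linear programming.

Let $F^*(s)$ be $\max\{q(x_i):v\cdot x_i\le s\}$, rounded down to a multiple of $\delta_1$, an empty maximum being 0. Put $q^*(x)=F^*(v\cdot x)$. By (11), $|q^*(x_i)-p(x_i)|\le3\delta_1\le\delta$ for all $i$.

The set $\{|q^*-p|>\delta\}$ is the union, over at most $2/\delta_1$ values $y$, of the sets

$$\{q^*=y\}\cap\{|p-y|>\delta\}.$$

Each is the intersection of a slab with a fixed set, and contains no sample point. Slabs have VC dimension $O(d)$. By the $\varepsilon$-net theorem [5], a sample of size
$$n=O\Big(\frac d{\varepsilon\delta}\log\frac2{\varepsilon\delta\alpha}\Big)$$
meets all such sets of mass above $\varepsilon\delta_1/2$, with probability at least $1-\alpha/3$. This gives the next theorem.

**Theorem 2.** *For every $p(x)=F(w\cdot x)$ with $F$ nondecreasing, and every $m$ on $\Omega$, one can find from examples a function $q^*$ of the same form such that*

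$$\Pr\big[m\{|q^*-p|>\delta\}\le\varepsilon\big]\ge1-\alpha ,$$

*in time polynomial in $t,b,1/\delta,1/\varepsilon,1/\alpha$.*

## 4. Families of concepts that are hard for statistical queries

In this section the features are Boolean, written as $0,1$ or as $\pm1$ according to convenience. To *learn* a family means to reach $L(q)\le1/t$ with probability at least $1/2$, for every member, every $m$ and all admissible answers to the queries.

### 4.1. Masking a distribution

We hide the informative examples among uninformative ones. This idea also underlies the lower bounds for Massart noise [7]. The random embedding below is Sherstov's pattern matrix construction [19]. Write $\chi_S(z)=\prod_{i\in S}z_i$.

**Lemma 3.** *Let $p$ be a probability function on $\{\pm1\}^r$ with $K$ outcomes, $\bar p$ a probability vector, and $\nu$ a distribution on $\{\pm1\}^r$. Let $t\ge r$, and put*
$$\pi=\tfrac12\,3^{-D}(r+1)^{-D/2},\qquad V=E_\nu\|p-\bar p\|^2,\qquad c=\lfloor t/r\rfloor .$$
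*Suppose that*

*(i) the set $\{p\ne\bar p\}$ has uniform measure at most $9^{-D}/16$;*

*(ii) $|E_\nu[(p_j-\bar p_j)\chi_S]|\le\gamma$ for all $j$ and all $|S|\le D$;*

*(iii) $\pi V>4/t$.*

*Consider the concepts on $t$ features obtained by substituting literals of distinct features for the variables of $p$. If an algorithm of cost $T$ learns them, then*

$$\max(T,t)^3\ge\frac1{4K^2\zeta},\qquad\text{where }\zeta=\max(\gamma^2,c^{-D}). \tag{12}$$

**Proof.** Let $Z=\{p=\bar p\}$, and let $P$ be a polynomial of degree at most $D$ which is nonnegative on $Z$. Norms refer to the uniform measure. Bonami's inequality $\|P\|_4\le3^{D/2}\|P\|_2$ (see [18]) and Hölder's inequality give $\|P\|_1\ge3^{-D}\|P\|_2$. Hence, by (i),

$$E_{\rm unif}P\ge\|P\|_1-2\|P\|_2\sqrt{9^{-D}/16}\ge\tfrac12\,3^{-D}\|P\|_2\ge\pi\|P\|_\infty\ge\pi E_\nu P .$$

By Farkas' lemma there is a nonnegative measure $\nu'$ on $Z$ such that $m_0=\pi\nu+\nu'$ has the same moments of degree at most $D$ as the uniform distribution. In particular, $m_0$ is a probability distribution.

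Take $r$ disjoint blocks of $c$ features. In block $i$ choose a feature $k_i$ and a sign $\sigma_i$, uniformly and independently. The corresponding *instance* generates examples as follows. It draws $z$ from $m_0$, sets $x_{k_i}=\sigma_iz_i$, fills the other features uniformly, and draws $h$ from $p(z)$. In the *reference law*, $x$ is uniform and $h$ is drawn independently from $\bar p$.

For a query $\varphi$ let $\hat\varphi_j$ be the Fourier coefficients of $\varphi(\cdot,j)$. The expectations of $\varphi$ in the instance and in the reference law differ by

$$X=\sum_j\sum_Sa_j(S)\,\chi_S(\sigma)\,\hat\varphi_j(\{k_i:i\in S\}),\qquad a_j(S)=E_{m_0}[p_j\chi_S]-\bar p_j1_{S=\emptyset}.$$

Here $|a_j(S)|\le\gamma$ for $|S|\le D$, and $|a_j(S)|\le1$ always. Average the square of the $j$-th inner sum, first over $\sigma$ and then over the $k_i$. By Parseval's identity the result is at most $\max_Sa_j(S)^2c^{-|S|}\le\zeta$. Therefore

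$$\Pr[|X|>1/T]\le K^2\zeta T^2. \tag{13}$$

We may assume $T\ge t$. Fix the coins of the algorithm, answer its queries by their reference values, and let $q$ be its output. Add the query

$$\varphi(x,h)=\tfrac12(q(x)-\bar p)\cdot(e_h-\bar p),$$

where $e_h$ is the $h$-th unit vector. Its reference value is 0. Every instance has $E\|p-\bar p\|^2=\pi V$. So, in an instance with $L(q)\le1/t<\pi V/4$, Cauchy–Schwarz shows that this query has value at least $\pi V/4>1/T$.

Let the oracle give the reference value whenever it is admissible. Success then requires $|X|>1/T$ for one of these at most $T+1$ queries. By (13) this has probability at most $2K^2\zeta T^3$, which proves (12). ∎

We shall also use symmetrization [17]. Average a polynomial of degree at most $D$ over the strings with prescribed sums in given disjoint blocks. The result is a polynomial of degree at most $D$ in those sums.

### 4.2. Probabilistic decision lists

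A *probabilistic decision list* is a sequence of literals, each with a probability, followed by a default probability. The first true literal determines the probability of the first outcome. Our construction uses Beigel's alternating list [3], with interpolation nodes of the kind used by Špalek [21].

Lagrange interpolation at the nodes $1+9i^2$, $0\le i\le D$, gives $P(0)=\sum_ic_iP(1+9i^2)$ for every polynomial $P$ of degree at most $D$. Here $c_0>0$, and for $i\ge1$

$$|c_i|=\frac1{9i^2}\cdot\frac{2(D!)^2}{(D-i)!\,(D+i)!}\prod_{1\le j\le D,\ j\ne i}\Big(1+\frac1{9j^2}\Big)\le\frac{0.27}{i^2}.$$

So the absolute values of the negative coefficients have a sum $a\le1/2$.

Consider a block of $1+9D^2$ bits. By symmetrization there are distributions $\mu^+,\mu^-$ on its nonzero strings such that

$$\delta_0\equiv(1+a)\mu^+-a\mu^-. \tag{14}$$

Here $\delta_0$ is the unit mass at the zero string, and $\equiv$ means equality of all moments of degree at most $D$. On $s$ such blocks define the signed measure

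$$\psi=\delta_0^{\otimes s}-(1+a)\sum_{l=1}^s(-a)^{l-1}(\mu^-)^{\otimes(l-1)}\otimes\mu^+\otimes\delta_0^{\otimes(s-l)}.$$

Applying (14) to one block after another gives

$$\psi\equiv(-a)^s(\mu^-)^{\otimes s}. \tag{15}$$

Let $l(v)$ be the index of the last nonzero block of $v$, with $l(0)=0$. On its support $\psi$ has the sign $(-1)^{l(v)}$, and $\|\psi\|_1\ge1$.

Add a string $u$ of $4D+4$ further bits, and put

$$p_1(u,v)=\begin{cases}1/2&\text{if }u\ne0,\\ 1&\text{if }u=0\text{ and }l(v)\text{ is even},\\ 0&\text{otherwise.}\end{cases} \tag{16}$$

This is a decision list: it reads $u$, and then the blocks from last to first. Let $\bar p=(\frac12,\frac12)$, and let $\nu$ set $u=0$ and draw $v$ from $|\psi|/\|\psi\|_1$. Condition (i) of Lemma 3 holds, and $V=1/2$. By (15), condition (ii) holds with $\gamma=2^{-s}$.

With logarithms to base 2, choose $D=\lfloor\log t/(4\log\log t)\rfloor$ and $s=\lceil D\log t\rceil$. For large $t$ the total number $r$ of bits satisfies $r+1\le\log^4t$. Hence $1/\pi\le2t^{3/4}$, which gives (iii). Also $c\ge\sqrt t$, so $\zeta\le t^{-D/2}$. Inequality (12) yields the following theorem.

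**Theorem 3.** *Learning probabilistic decision lists on $t$ Boolean features to loss $1/t$ by statistical queries has cost $t^{\Omega(\log t/\log\log t)}$. This holds even if all probabilities belong to $\{0,\frac12,1\}$.*

The same family limits two natural extensions of Theorem 1. Write $(-1)^{l(v)}=\operatorname{sign}g(v)$, with $g$ affine and $0<|g|\le G$.

First, (16) is the probability that $g(v)+2G\,y\sum_iu_i>0$, where $y$ is one fair hidden sign. So the lower bound holds for *quadratic* threshold concepts with a single independent hidden feature.

Second, (16) equals $F(g(v)+3G\sum_iu_i)$, where $F$ takes the values $0,1,\frac12$ on three consecutive intervals. So the lower bound also holds as soon as $F$ is allowed one descent.

### 4.3. Many outcomes

We now show that the passage through several scales in Lemma 1 reflects a real obstacle. Fix $D\ge6$ and $H=D^2$, and let $M$ be a large integer. Implied constants depend only on $D$. We work first with vectors $z=(z_0,\dots,z_H)$.

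*Points.* Fix $0\le l\le H$ and put $n_l=(D+1)^{l+1}$. Partition $\{1,\dots,n_l\}$ into sets $I_a$ of size $D+1$, indexed by $a\in\{1,\dots,D+1\}^l$. The *points of level $l$* are

$$(Ma,\ \pm i,\ 0,\dots,0),\qquad i\in I_a .$$

Each has weight $M^{-l}$. For $M>n_H$, a point has level $l$ exactly when $1\le|z_l|\le n_l$, and it is then determined by $z_l$. Thus a function supported on level $l$ can be regarded as a function of $z_l$ which vanishes outside this range.

Let $l<H$, and let $f$ be supported on level $l$ and odd in $z_l$. Then there is a function $f'$ supported on level $l+1$, with $\|f'\|_\infty=O(\|f\|_\infty)$, such that

$$M^{-l}\sum_{\text{level }l}fP=M^{-l-1}\sum_{\text{level }l+1}f'P\qquad\text{whenever }\deg P\le D. \tag{17}$$

To see this, let $\ell_j$ be the Lagrange polynomials for the nodes $1,\dots,D+1$. Omitting final zero coordinates, we have

$$P(Ma,i)-P(Ma,-i)=\sum_j\big(\ell_j(i/M)-\ell_j(-i/M)\big)P(Ma,Mj).$$

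The coefficients are $O(1/M)$. A second interpolation, in $z_{l+1}$, expresses $P(Ma,Mj)$ through the values $P(Ma,Mj,i')$, $i'\in I_{(a,j)}$, with coefficients $O(1)$. This proves (17).

*Transfers.* The outcomes are the pairs $(l,+)$ and $(l,-)$ for $0\le l\le H$, and one more outcome $*$, regarded as having level $-1$. Each outcome carries a function of $z$, initially zero.

A *transfer* adds a function $F(z_l)$ to an outcome $(l,\pm)$ and subtracts it from an outcome of smaller level. We require that $F(0)=0$ and that $F$ is nondecreasing in $\pm z_l$.

Any function $f$ supported on level $l$ can be *added* to an outcome $o\ne*$ of smaller level by four transfers. Write $-f=F^++F^-$, where $F^+$ collects the upward jumps, $F^-$ collects the downward jumps, and both vanish at 0. For each sign, transfer $F^\pm(z_l)$ from $o$ to $(l,\pm)$, and transfer $-F^\pm(-z_l)$ from $*$ to $(l,\pm)$. Apart from $o$ and $*$, only the outcomes $(l,\pm)$ change, and they receive *odd* functions of $z_l$.

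Begin by transferring $\operatorname{sign}z_0$ from $*$ to $(0,+)$. Then treat the levels $l=0,\dots,H-1$ in order. When level $l$ is reached, each of its two outcomes carries an odd function of $z_l$, which vanishes on the points of smaller level. Let $f$ be its restriction to level $l$. By additions as above, cancel its values on all levels greater than $l$, and then add $-f'$.

On our points this outcome now carries $f-f'$, and later steps do not change it. By (17), its weighted moments of degree at most $D$ vanish.

At the end the outcomes of level $H$ carry functions of size $O(1)$ supported on level $H$. The outcome $*$ carries minus the sum of all the others. The number of transfers and their oscillations are $O(1)$.

*Realization on Boolean features.* Let $G$ be an odd integer with $C_0M\le G\le2C_0M$, where $C_0$ is a large constant. Take $H+1$ blocks of $n=2(D+1)MG$ signs, and let $z_l$ be the sum of block $l$ divided by $2G$. The total number of bits is $r=O(M^2)$. All our points occur, and $z_l$ is always at distance at least $1/(2G)$ from every half-integer.

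Give $(l,\pm)$ the linear score $\pm W^{l+1}z_l$ and give $*$ the score 0, where $W>2G(D+1)M$. Consider an outcome $(l,\pm)$, an outcome $o$ of smaller level, and a half-integer $s$. Choose a value of $\xi$ equal to $-W^{l+1}s$ at $(l,\pm)$, to 0 at $o$, and very negative elsewhere. This value produces $(l,\pm)$ if $\pm z_l>s$, and $o$ otherwise.

Up to an additive constant, every transfer is a nonnegative combination of such steps, and the coefficients of all the transfers have sum $O(1)$. Give these values of $\xi$ probabilities equal to $\eta_0$ times the coefficients, for a small constant $\eta_0>0$. Put the remaining probability on a value which always produces $*$.

We obtain a hidden threshold concept $p$. Let $\bar p$ be its value at $z=0$. On our points, $p-\bar p$ is $\eta_0$ times the vector of functions constructed above.

*Application of Lemma 3.* Let $\nu$ choose a point with probability proportional to its weight, and then a uniform string with the corresponding block sums.

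We have $p=\bar p$ whenever all $|z_l|<1/2$. By Chebyshev's inequality, the remaining strings have uniform measure at most $(H+1)n/G^2$. This gives (i) when $C_0$ is large.

By symmetrization, the moments in (ii) vanish for the outcomes of levels $0,\dots,H-1$. They are $O(M^{-H})$ for those of level $H$, and hence for $*$. So (ii) holds with $\gamma=O(M^{-H})$.

For large $M$, level 0 has $\nu$-mass at least $1/2$. On it the coordinate $(0,+)$ of $p-\bar p$ equals $\pm\eta_0$. Hence $\pi V=\Omega(M^{-D})$.

Take $M=\lfloor t^{1/(D+3)}\rfloor$. For large $t$, condition (iii) holds, $c\ge M^D$ and $\zeta\le M^{-D^2}$. Since $D^2/(3D+9)>D/5>1$, inequality (12) gives our last theorem. Additional outcomes can be given probability zero.

**Theorem 4.** *Fix $D\ge6$ and $K\ge2D^2+3$. For all large $t$, learning hidden threshold concepts with $K$ outcomes on $t$ Boolean features to loss $1/t$ by statistical queries has cost at least $t^{D/5}$.*

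For statistical queries and large $K$, the best exponent in Theorem 1 therefore lies between $\Omega(\sqrt K)$ and $O(K^2)$.

## 5. Examples of application

**Example 1.** Suppose that a disease occurs when a weighted sum of risk factors exceeds a threshold. Only $t$ Boolean factors are recorded. The others are independent of the recorded ones, but may depend on each other in any way. By Theorem 2 the risk function is learnable in the sense of [2], with a bound that does not involve the number of unrecorded factors.

The same algorithm covers logistic and probit models with unbounded weights. It also covers threshold concepts with unknown constant rates of false positives and false negatives, whose sum is at most 1.

It covers, too, the decision lists learnt in [14], whose probabilities $r_1,r_2,\dots$ have $|r_i-\omega|$ nonincreasing for some $\omega$. Let $\ell_i(x)\in\{0,1\}$ be their literals, the last one being constantly true. Then $p_1$ is a nondecreasing function of $\sum_i\pm4^{-i}\ell_i(x)$, where the sign is that of $r_i-\omega$. By Theorem 3, statistical query algorithms cannot dispense with the condition on the $r_i$.

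**Example 2.** A traveller chooses among $K$ means of transport. The utility of each is a linear function of recorded integer prices and times, plus an unobserved personal preference independent of them. This is the additive random utility model. Multinomial logit, nested logit and multinomial probit correspond to particular laws of $\xi$.

For fixed $K$, Theorem 1 learns the choice probabilities in polynomial time without any assumption on that law. The way in which the uncertainty enters is important. If the outcome of a deterministic linear classifier is instead passed through a general confusion matrix, superpolynomial statistical query lower bounds hold already for three outcomes [8].

The degrees of our polynomials are large, and no practical efficiency is claimed. We have not determined the exact growth of the exponent with $K$. Nor do we know whether, for $K\ge3$, an estimate belonging to the class can be found in polynomial time.
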